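# Byzantine Resilience of Aksel from One Inequality on Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Aksel is a gradient aggregation rule for distributed stochastic gradient descent (SGD). Out of $n$ received vectors, it averages the half that lies nearest to their coordinate-wise median. The main theorem of Boussetta, El-Mhamdi, Guerraoui, Maurer and Rouault states that Aksel is $(\alpha,f)$-Byzantine resilient when $n>2f$ and the correct gradients are unbiased, with a variance that is small enough relative to the true gradient.

We give a short, self-contained proof of this theorem with its original constant. The proof applies a single counting inequality for scalar medians, first to the coordinates and then to the distances. The resulting deterministic estimate yields both conditions of resilience. It needs neither order statistics nor independence between workers, and it covers ties and both parities of $n$ at once. It also lowers the factor in the mean squared error from quadratic to linear in $(n-f)/(n-2f)$, which is the best possible order for Aksel under bounded variance.

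**Keywords and phrases** Byzantine failures, Gradient aggregation, Median, Stochastic gradient descent

## 1 Introduction

A server running distributed SGD must turn $n$ gradient estimates into one update, although up to $f$ of them may be forged. The function it uses is called a *gradient aggregation rule* (GAR). Blanchard et al. [3] call a GAR $(\alpha,f)$-*Byzantine resilient* if its expected output is aligned with the true gradient and its moments are controlled by those of a correct estimate.

Boussetta et al. [5] introduced Aksel, a GAR that averages whole gradients, runs in time $\mathcal O(nd)$ in dimension $d$, and does not need to know $f$. Their main theorem [5, Theorem 13] concerns unbiased estimates of $\nabla F$ with variance at most $d\sigma^2$. It states that Aksel is resilient whenever $n>2f$ and $\eta\sqrt d\,\sigma<\|\nabla F\|$, where

$$
\eta^2=\eta^2(n,f)=4+\frac{12\lceil n/2\rceil(n-f)}{(n-\lceil n/2\rceil-f+1)^2}. \tag{1}
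$$

We show that very little is needed to prove this. Aksel computes medians twice, once to find a center and once to find a radius. After a shift, the radius obeys the same elementary inequality as the center.

**Related work.** In [5], resilience is derived from lemmas on the variance, the angular error and the moments. The proceedings text refers to an appendix for their proofs. That appendix was not available to us, and we know of no other proof for Aksel. We therefore compare our argument with the analyses of the closest rules (Table 1).

The constant (1) is exactly the one that Xie et al. [11, Theorem 2] give for the coordinate-wise rule Phocas with trimming parameter $b=\lceil n/2\rceil-1$. Their analysis has three stages. It interlaces the order statistics of the received values with those of the correct values. It then bounds the trimmed mean by splitting sums over subsets and using independence. A further estimate handles the average around the trimmed mean. The outcome is a variance bound, so resilience still calls for an argument on the moments. In our proof, one counting lemma replaces the interlacing and the trimmed-mean bound, the same lemma controls the selection step, and the moments come from the same estimate as the variance.

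Several of our ingredients have precedents.

- Allouah et al. [1] bound the error of a GAR deterministically by the spread of the correct inputs, and sum scalar bounds over coordinates.
- Bareilles et al. [2] analyze MultiKrum by counting correct neighbors and by splitting the selected vectors into correct and Byzantine ones.
- Sharma et al. [10] bound the trimmed mean relative to an arbitrary reference point.
- Our scalar lemma is Markov's inequality for a finite list, and we claim no novelty for it. Paz et al. [8] use the same count, $\lceil n/2\rceil-f$, for majority votes on signs.
- A factor 3 obtained from a median of distances is familiar in heavy-tailed estimation; see Hsu and Sabato [6].

What we add is the second application of the scalar lemma, to shifted distances, and the resulting proof for Aksel.

**Table 1** Factor multiplying the variance of the correct inputs in the bound on the squared error, for $n>2f$. Here $\nu=(n-f)/(n-2f)$.

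| Analysis | GAR | Type of bound | Factor |
|---|---|---|---|
| [11] | Phocas, $b=\lceil n/2\rceil-1$ | in expectation | $\eta^2=\Theta(\nu^2)$ |
| [5] | Aksel | in expectation | $\eta^2=\Theta(\nu^2)$ |
| [1] | Coordinate-wise median | deterministic | $\mathcal O(\nu^2)$ |
| This paper | Aksel | deterministic | at most $\min(\eta^2-4,\ 18\nu)$ |

**Contributions.** Our main contribution is a proof of [5, Theorem 13], under its original hypotheses, together with the three lemmas behind it [5, Lemmas 10–12].

For completeness, we also derive the convergence guarantees of [5] by standard arguments. We recover almost sure convergence for non convex losses, under growth and angle conditions, and the bound on the iterates for smooth strongly convex losses. The bound on function values in [5, Theorem 15] is false as printed. We prove a corrected version and give a counterexample to the original. We do not revisit the separate analysis of normally distributed gradients [5, Section 5.5].

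**Outline.** Sections 2 and 3 fix the model and the tools. Section 4 describes Aksel and the idea of the proof. Section 5 states the guarantees, and Section 6 concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C, on which it does not depend, treat convergence and the examples.

## 2 Model

### 2.1 Distributed SGD

A server minimizes a differentiable cost $F:\mathbb R^d\to\mathbb R$ with the help of $n\ge2$ workers, starting from a fixed point $w_0$. In round $t$ it sends out $w_t$, receives vectors $V_1,\dots,V_n\in\mathbb R^d$, aggregates them into $A_t$, and sets

$$w_{t+1}=w_t-\gamma_tA_t .$$

The step sizes $\gamma_t\ge0$ are deterministic. When a single round is considered, we drop the index $t$, write $\nabla F$ for $\nabla F(w_t)$, and condition all expectations on the past. Norms are Euclidean.

### 2.2 Adversary

A set $H$ of $n-f$ workers is correct. The remaining vectors are arbitrary and may depend on the correct ones. If fewer than $f$ workers misbehave, $H$ is any set of $n-f$ correct workers.

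### 2.3 Assumptions

▶ **Assumption 1** (Correct majority). $n>2f$.

▶ **Assumption 2** (Unbiased estimates, bounded variance). For each $i\in H$, $\mathbb EV_i=\nabla F$ and $\mathbb E\|V_i-\nabla F\|^2\le d\sigma^2$.

▶ **Assumption 3** (Smoothness). $\nabla F$ is $L$-Lipschitz.

▶ **Assumption 4** (Strong convexity). $F-\frac K2\|\cdot\|^2$ is convex, with $K>0$.

Assumption 1 is in force throughout. Assumptions 3 and 4 are needed only in Section 5.4. We write

$$
m=\lceil n/2\rceil,\qquad k=m-f\ge1,\qquad \kappa=(n-f)\Big(\frac9k-\frac8m\Big).
$$

Since $(n-2f)/2\le k\le m$, we have $0<\kappa\le18(n-f)/(n-2f)$.

## 3 Preliminaries

### 3.1 Robustness of the median

A *median* of $x_1,\dots,x_n\in\mathbb R$ is a number $\mu$ such that at least $m$ of the $x_i$ are $\ge\mu$ and at least $m$ are $\le\mu$. These numbers are the minimizers of $y\mapsto\sum_i|x_i-y|$, which is the definition used in [5]. For even $n$, any measurable choice among them is allowed. If $\psi$ is increasing, then $\psi(\mu)$ is a median of the $\psi(x_i)$.

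▶ **Lemma 5.** *Under Assumption 1, every median $\mu$ of $x_1,\dots,x_n$ satisfies $k\mu^2\le\sum_{i\in H}x_i^2$.*

### 3.2 Measuring Byzantine resilience

▶ **Definition 6** ([3]). *Let $0\le\alpha<\pi/2$. Let the correct vectors be independent copies of a random vector $G$ with mean $\nabla F$. A GAR is $(\alpha,f)$-Byzantine resilient if, whatever the positions and values of the $f$ other vectors, its output $A$ satisfies:*

- ***Condition (i):*** $\langle\mathbb EA,\nabla F\rangle\ge(1-\sin\alpha)\|\nabla F\|^2$.
- ***Condition (ii):*** *for $q=2,3,4$, the moment $\mathbb E\|A\|^q$ is at most a linear combination of products $\mathbb E\|G\|^{q_1}\cdots\mathbb E\|G\|^{q_{n-1}}$ with $q_1+\dots+q_{n-1}=q$.*

## 4 The Aksel Algorithm

### 4.1 The rule

**Algorithm 1** Aksel [5], on input $V_1,\dots,V_n\in\mathbb R^d$.

1. For each coordinate $j$, let $M[j]$ be a median of $V_1[j],\dots,V_n[j]$.
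2. Let $r$ be a median of $\|V_1-M\|^2,\dots,\|V_n-M\|^2$.
3. Let $N=\{i:\|V_i-M\|^2\le r\}$.
4. Return $A=\frac1{|N|}\sum_{i\in N}V_i$.

By the definition of a median, $|N|\ge m$.

### 4.2 Rationale of the analysis

Fix a reference point $g$. Applied to the coordinates, Lemma 5 places $M$ within some distance $R$ of $g$. Now subtract $\|M-g\|$ from each distance $\|V_i-M\|$. The difference is at most $\|V_i-g\|$ in absolute value, so Lemma 5 applies again *with the same $R$* and gives $\sqrt r\le2R$. Every selected vector, whoever sent it, is therefore within $3R$ of $g$.

Selection rules are often analyzed by comparing the average selected score with the average correct score, as in [2]. That comparison needs $|N|\le n-f$, which can fail in Algorithm 1 because all tied vectors are kept. Bounding the radius itself avoids the issue.

## 5 Theoretical Guarantees of Aksel

### 5.1 Bounded variance

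Everything follows from one deterministic estimate.

▶ **Lemma 7.** *Under Assumption 1, for all $V_1,\dots,V_n$ and every $g\in\mathbb R^d$,*

$$\|A-g\|^2\le\frac{\kappa}{n-f}\sum_{i\in H}\|V_i-g\|^2 .$$

Choosing $g=\nabla F$ controls the error, and choosing $g=0$ controls the moments.

▶ **Corollary 8.** *Under Assumptions 1 and 2, we have $\kappa\le\eta^2-4$ and*

$$\|\mathbb EA-\nabla F\|^2\le\mathbb E\|A-\nabla F\|^2\le\kappa\,d\sigma^2, \tag{2}$$

$$\mathbb E\|A\|^q\le\kappa^{q/2}\max_{i\in H}\mathbb E\|V_i\|^q\qquad\text{for all }q\ge2. \tag{3}$$

### 5.2 Byzantine resilience

The main theorem of [5] is now immediate.

▶ **Theorem 9.** *Suppose that Assumptions 1 and 2 hold and that $\eta\sqrt d\,\sigma<\|\nabla F\|$, with $\eta$ as in (1). Then Aksel is $(\alpha,f)$-Byzantine resilient for the angle $\alpha\in[0,\pi/2)$ given by*

$$\sin\alpha=\frac{\eta\sqrt d\,\sigma}{\|\nabla F\|}.$$

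*The statement remains true with the smaller number $\sqrt\kappa$ in place of $\eta$.*

### 5.3 Convergence for non convex losses

In [5, Theorem 14], almost sure convergence is deduced from resilience by citing [3]. The next statement contains that theorem. As in [3], the variance bound may depend on the current point.

▶ **Theorem 10.** *Let Assumptions 1 and 2 hold, with $\sigma=\sigma(w)$. Suppose that:*

1. *$F$ is nonnegative and twice continuously differentiable;*
2. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*
3. *$\|\nabla F(w)\|^2\le a+b\|w\|^2$ for all $w$, with constants $a,b\ge0$;*
4. *for some $\alpha\in[0,\pi/2]$ and all $w$, $\eta\sqrt d\,\sigma(w)\le\|\nabla F(w)\|\sin\alpha$;*
5. *for some $D\ge0$ and $\beta\in[0,\pi/2-\alpha]$, $\langle w,\nabla F(w)\rangle\ge\|w\|\,\|\nabla F(w)\|\cos\beta$ whenever $\|w\|^2\ge D$.*

*Then SGD with Aksel satisfies $\nabla F(w_t)\to0$ almost surely.*

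Hypothesis 3 follows by Jensen's inequality from the second moment bound assumed in [5]. Our proof follows the scheme of Bottou [4] and Blanchard et al. [3]: it first confines the iterates and then studies the gradient. Roberts and Smyth [9] give another simplified convergence analysis for resilient rules.

### 5.4 Convergence for strongly convex losses

▶ **Theorem 11.** *Let Assumptions 1–4 hold with a constant $\sigma$. Let $\gamma_t=1/L$, let $w_*$ be the minimizer of $F$, and let $\Delta\ge\kappa d\sigma^2$. Then SGD with Aksel satisfies*

$$\mathbb E\|w_T-w_*\|\le\Big(1-\frac K{L+K}\Big)^T\|w_0-w_*\|+\frac{2\sqrt\Delta}K, \tag{4}$$

$$\mathbb E[F(w_T)-F(w_*)]\le\frac\Delta{2K}+\Big(1-\frac KL\Big)^T\Big(F(w_0)-F(w_*)-\frac\Delta{2K}\Big). \tag{5}$$

For $\Delta=\eta^2d\sigma^2$, inequality (4) is the first bound of [5, Theorem 15]. The second bound there has $\Delta/(2L)$ in place of $\Delta/(2K)$, and Appendix C.1 shows that it can fail. The passage from an error bound to (4) and (5) is standard; see [11, Theorem 3] and [10].

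### 5.5 Order of the error

▶ **Proposition 12.** *Let $n>2f$ and $n-f\ge8(n-2f)$. In dimension $d=1$, there are independent, identically distributed correct estimates satisfying Assumption 2 with $\sigma>0$, and an attack, for which*

$$|\mathbb EA-\nabla F|^2\ge\frac{n-f}{32(n-2f)}\,\sigma^2 .$$

Hence $\kappa$ has the right order as $f/n$ approaches $1/2$. In particular, under Assumption 2 alone, the error of Aksel is bounded uniformly in $n$ only if $f/n$ stays away from $1/2$.

## 6 Concluding Remarks

**Summary.** With a correct majority, one inequality on scalar medians controls both the center and the radius that Aksel computes. The resulting estimate holds around every reference point. Two choices of that point give the two conditions of Byzantine resilience.

**Discussion.** A third choice, the mean of the correct inputs, shows that Aksel is $(f,\kappa)$-robust in the sense of [1] for $n>2f$. We have not optimized the numerical constants, and we leave open the exact robustness coefficient of Aksel in the sense of [2].

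## A Proof of the Main Theorem

**Proof of Lemma 5.** By symmetry, assume $\mu\ge0$. At least $m$ indices satisfy $x_i\ge\mu$, and at least $m-f=k$ of them lie in $H$. Each of these contributes at least $\mu^2$ to the sum. ◀

**Proof of Lemma 7.** Put $Q=\sum_{i\in H}\|V_i-g\|^2$ and $R=\sqrt{Q/k}$.

For each $j$, the number $M[j]-g[j]$ is a median of the numbers $V_i[j]-g[j]$. Applying Lemma 5 and summing over $j$ gives $\|M-g\|\le R$.

Next, $\sqrt r-\|M-g\|$ is a median of the numbers $x_i=\|V_i-M\|-\|M-g\|$. By the triangle inequality, $|x_i|\le\|V_i-g\|$. Lemma 5 then gives $\sqrt r-\|M-g\|\le R$, so $\sqrt r\le 2R$.

Hence $\|V_i-g\|\le\sqrt r+\|M-g\|\le3R$ for every $i\in N$. The set $N$ has at least $m$ elements, and at most $f$ of them lie outside $H$. By convexity, and since $f=m-k$,

$$
\|A-g\|^2\le\frac1{|N|}\sum_{i\in N}\|V_i-g\|^2\le\frac{Q+9fR^2}{m}=\Big(\frac9k-\frac8m\Big)Q=\frac{\kappa\,Q}{n-f}.\qquad◀
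$$

**Proof of Corollary 8.** The first inequality in (2) is Jensen's. The second is the expectation of Lemma 7 with $g=\nabla F$.

Lemma 7 with $g=0$ and the convexity of $x\mapsto x^{q/2}$ give $\|A\|^q\le\frac{\kappa^{q/2}}{n-f}\sum_{i\in H}\|V_i\|^q$. Taking expectations proves (3).

It remains to compare the constants. By the AM–GM inequality, $\frac{3m}{k^2}+\frac8m\ge\frac{2\sqrt{24}}k>\frac9k$. Also, $1\le n-m-f+1\le k+1\le2k$. Therefore

$$\kappa\le\frac{3m(n-f)}{k^2}\le\frac{12m(n-f)}{(n-m-f+1)^2}=\eta^2-4.\qquad◀$$

**Proof of Theorem 9.** Whether $\alpha$ is defined with $\eta$ or with $\sqrt\kappa$, inequality (2) gives $\|\mathbb EA-\nabla F\|\le\|\nabla F\|\sin\alpha$. By the Cauchy–Schwarz inequality,

$$\langle\mathbb EA,\nabla F\rangle\ge\|\nabla F\|^2-\|\mathbb EA-\nabla F\|\,\|\nabla F\|\ge(1-\sin\alpha)\|\nabla F\|^2 .$$

This is condition (i). By (3), $\mathbb E\|A\|^q\le\kappa^{q/2}\,\mathbb E\|G\|^q$. This is condition (ii) with a single product, in which $q_1=q$ and the other exponents are zero. ◀

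## B Proofs of Convergence

Write $g_t=\nabla F(w_t)$, and let $\mathbb E_t$ denote expectation given the history before round $t$. If a function $\Phi$ has an $L$-Lipschitz gradient, $g=\nabla\Phi(w)$ and $0\le\gamma\le1/L$, then for every vector $A$,

$$
\Phi(w-\gamma A)\le\Phi(w)-\gamma\langle g,A\rangle+\frac\gamma2\|A\|^2=\Phi(w)-\frac\gamma2\|g\|^2+\frac\gamma2\|A-g\|^2. \tag{6}
$$

### B.1 Proof of Theorem 10

Let $\rho=\kappa/\eta^2<1$. By (2) and hypothesis 4,

$$\mathbb E_t\|A_t-g_t\|^2\le\rho\|g_t\|^2\sin^2\alpha,\qquad\text{and hence}\qquad\mathbb E_t\|A_t\|^2\le4\|g_t\|^2. \tag{7}$$

*The iterates are bounded.* Let $P$ be the projection onto the ball $\{\|w\|^2\le D\}$, and let $\phi(w)=1+\|w-Pw\|^2$. Then

$$\phi(w_{t+1})\le1+\|w_{t+1}-Pw_t\|^2=\phi(w_t)-2\gamma_t\langle w_t-Pw_t,A_t\rangle+\gamma_t^2\|A_t\|^2 .$$

Inside the ball, $w_t-Pw_t=0$. Outside it, this vector is a positive multiple of $w_t$, and (7) with hypothesis 5 gives

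$$\langle w_t,\mathbb E_tA_t\rangle\ge\|w_t\|\,\|g_t\|(\cos\beta-\sin\alpha)\ge0 .$$

By hypothesis 3, $4\|g_t\|^2\le C\phi(w_t)$ for some constant $C$. Thus $\mathbb E_t\phi(w_{t+1})\le(1+C\gamma_t^2)\phi(w_t)$. The sequence $\phi(w_t)/\prod_{s<t}(1+C\gamma_s^2)$ is a nonnegative supermartingale, so it converges almost surely. The products are bounded by hypothesis 2. Hence $(w_t)$ is almost surely bounded.

*The gradients vanish.* Fix an integer $B>\|w_0\|$, and let $\tau$ be the first time at which $\|w_t\|>B$. By the previous step, it suffices to prove, for each $B$, that $g_t\to0$ almost surely on the event $\{\tau=\infty\}$.

Let $\Phi=\chi F$, where $\chi\ge0$ is smooth, has compact support, and equals 1 near the ball $\{\|w\|\le B\}$. Then $\Phi$ is nonnegative and bounded, and $\nabla\Phi$ is $L$-Lipschitz for some $L>0$. Put

$$u_t=w_{\min(t,\tau)},\qquad s_t=\gamma_t\|g_t\|^2\mathbf 1_{\{t<\tau\}}.$$

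Choose $t_0$ such that $\gamma_t\le1/L$ for all $t\ge t_0$. For these $t$, inequalities (6) and (7) give

$$\mathbb E_t\Phi(u_{t+1})\le\Phi(u_t)-\frac{1-\rho}2s_t .$$

Summing shows that $\sum_{t\ge t_0}\mathbb Es_t<\infty$. For the same $t$, the Lipschitz bound and (7) give

$$
\mathbb E_t\Big|\|\nabla\Phi(u_{t+1})\|^2-\|\nabla\Phi(u_t)\|^2\Big|
\le\mathbf 1_{\{t<\tau\}}\,\mathbb E_t\big[2L\gamma_t\|g_t\|\|A_t\|+L^2\gamma_t^2\|A_t\|^2\big]\le8Ls_t .
$$

So, almost surely, $\sum_ts_t<\infty$ and the increments of $\|\nabla\Phi(u_t)\|^2$ are absolutely summable. On $\{\tau=\infty\}$, this means that $\sum_t\gamma_t\|g_t\|^2<\infty$ and that $\|g_t\|^2$ converges. Since $\sum_t\gamma_t=\infty$, the limit is zero. ◀

### B.2 Proof of Theorem 11

Let $e_t=w_t-w_*$. For an $L$-smooth and $K$-strongly convex function, [7, Theorem 2.1.12] gives

$$\langle g_t,e_t\rangle\ge\frac{KL\|e_t\|^2+\|g_t\|^2}{K+L}.$$

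Expanding the square and using $K\le L$, we obtain

$$\|e_t-g_t/L\|^2\le\Big(1-\frac{2K}{K+L}\Big)\|e_t\|^2\le\Big(1-\frac K{K+L}\Big)^2\|e_t\|^2 .$$

The triangle inequality and (2) now yield $\mathbb E\|e_{t+1}\|\le\big(1-\frac K{K+L}\big)\mathbb E\|e_t\|+\sqrt\Delta/L$. Iterating proves (4), because $\frac{K+L}{KL}\le\frac2K$.

Strong convexity also gives $\|g_t\|^2\ge2K(F(w_t)-F(w_*))$. Combining this with (2) and with (6) for $\Phi=F$, we get

$$\mathbb E[F(w_{t+1})-F(w_*)]\le\Big(1-\frac KL\Big)\mathbb E[F(w_t)-F(w_*)]+\frac\Delta{2L}.$$

The fixed point of this recursion is $\Delta/(2K)$, and (5) follows. ◀

## C Two Examples

Both examples rely on one observation. If more than half of the inputs equal $v$, then $M=v$ and $r=0$, so $A=v$.

### C.1 The term $\Delta/(2K)$ cannot be replaced by $\Delta/(2L)$

Take $n=3$, $f=1$, $d=2$ and $F(x,y)=(x^2+1000y^2)/2$, so that $K=1$ and $L=1000$. The two correct workers send $\nabla F\pm(1,0)$ with independent fair signs. The Byzantine worker sends $\nabla F+(1,0)$. Assumption 2 holds with $\sigma=1$, and $\Delta=\eta^2d\sigma^2=104$.

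The output is $\nabla F+(1,0)$ with probability $3/4$, and $\nabla F-(1,0)$ otherwise. Hence $\mathbb Ex_{t+1}=\mathbb Ex_t-(\mathbb Ex_t+\frac12)/L$, so $\mathbb Ex_t\to-\frac12$. By Jensen's inequality,

$$\liminf_{T\to\infty}\mathbb E[F(w_T)-F(w_*)]\ge\frac18>0.052=\frac\Delta{2L}.$$

### C.2 Proof of Proposition 12

Let $\ell=n-2f$ and $p=2\ell/(n-f)\le1/4$. Each correct worker independently sends 1 with probability $p$, and 0 otherwise. Assumption 2 holds with $\nabla F=p$ and $\sigma^2=p$. All Byzantine workers send 1.

The number $X$ of correct workers that send 1 has mean $2\ell$ and variance at most $2\ell$. By Chebyshev's inequality,

$$\mathbb P(X\le\ell-1)\le\frac{2\ell}{(\ell+1)^2}\le\frac12 .$$

If $X\ge\ell$, then at least $\ell+f=n-f>n/2$ inputs equal 1, so $A=1$. In every case $A\ge0$. Thus $\mathbb EA-p\ge1/4$, and

$$|\mathbb EA-\nabla F|^2\ge\frac1{16}=\frac{n-f}{32(n-2f)}\,\sigma^2.\qquad◀$$
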